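\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,array,cite,url}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bt}{\bar{\theta}}
\newcommand{\Finf}{F_{\mathrm{inf}}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A One-Step Proof of the Gradient Convergence Bound\\ for Consensus-Based Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the gradient convergence bound of Xu, Li, Zhao, and Zhang for federated multi-agent reinforcement learning, in which neighboring agents mix their gradients between periodic averaging steps. We derive the bound by telescoping a single one-step inequality. The potential is the objective plus a multiple of the disagreement among agents, with an explicit coefficient that falls to zero at the end of each period. The proof covers the whole original range of learning rates, gives a smaller error term, and treats the variation-aware and decay-based methods at the same time. The original proof relies on two hypotheses: every vector being mixed is an unbiased gradient, and the algebraic connectivity determines the contraction rate of the mixing matrix. Under these we recover the original bound in full. We show by counterexamples that it is false if either is dropped, and our theorem gives a valid replacement in both cases.
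\end{abstract}

\section{Introduction}
In federated learning (FL), agents save communication by taking $\tau$ steps of stochastic gradient descent (SGD) between visits to a server. The price is that their models drift apart. Xu, Li, Zhao, and Zhang \cite{Xu} study this trade-off for multi-agent reinforcement learning. Their main result \cite[Theorem 2]{Xu} concerns agents that run $E$ rounds of consensus on their gradients before every step. It multiplies the error due to drift by $(1-\epsilon\mu_2)^{2E}$, where $\epsilon$ is the consensus step size and $\mu_2$ is the algebraic connectivity of the network.

The usual proof of such a bound has two stages. A descent inequality is first summed over time, which leaves the total drift as an error term. The drift is then expanded into all gradients since the last averaging. Noise terms from different times are shown to be orthogonal, the nested sums are exchanged, and the result is absorbed into the first stage.

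This paper removes the second stage. We put the current drift into the potential, with a coefficient that pays in advance for its effect during the rest of the period. Only two consecutive iterates are ever compared. The main contributions are as follows.
\begin{itemize}
\item We prove one bound (Theorem 1) for all the methods of \cite{Xu}. Its proof, in Appendices \ref{app:pre} and \ref{app:main}, uses smoothness, additivity of variance, and the Cauchy--Schwarz inequality. No earlier convergence result is invoked.
\item We deduce the consensus-based bound (Theorem 2) with the original noise model and learning rates. The factor $\tau+1$ becomes $\tau-1$, and the worst eigenvalue is replaced by an average over the spectrum.
\item We show that the two hypotheses on which the original proof relies cannot be omitted (Propositions 1 and 2). Read without them, \cite[Theorem 2]{Xu} is false, and what we prove in that generality is a corrected statement.
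\end{itemize}

Section \ref{sec:related} reviews earlier proofs. Sections \ref{sec:pre} and \ref{sec:model} fix the notation, the algorithm, and the target inequality. Section \ref{sec:general} states the general bound, and Section \ref{sec:methods} specializes it. Section \ref{sec:counter} gives the counterexamples, and Section \ref{sec:conclusion} concludes.

\section{Related Works}
\label{sec:related}
The closest predecessor of the analysis in \cite{Xu} is that of Wang and Joshi \cite{WJ}, who already obtain the factor $\tau-1$ for plain periodic averaging. Our estimate \eqref{eq:descent} is the standard descent step of this line of work, and we prove it again. These papers bound the drift in a separate argument, as do the more general analyses \cite{SCAFFOLD,Koloskova}, which also allow different objectives at different agents. Table \ref{tab:diff} compares the approaches.

Potentials with a distance term are not new. Malinovsky \emph{et al.} \cite{Malinovsky} use one with a constant coefficient for local methods that communicate at random times. We borrow the idea of a coefficient that vanishes at the end of an epoch from the analysis of nonconvex SVRG by Reddi \emph{et al.} \cite{Reddi}. What we add is the closed-form choice \eqref{eq:c}. It takes three lines to verify and reaches the exact learning-rate range of \cite{Xu}.

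The dependence of decentralized SGD on the whole spectrum is studied in \cite{Neglia,Takezawa}. In particular, the second estimate in \eqref{eq:var}, for $\beta=0$ and unit weights, is the key lemma of Takezawa, Koloskova, and Stich \cite{Takezawa}. Our counterexamples also use known mechanisms. Unequal numbers of local steps change the effective learning rate \cite{FedNova}, and Gaussian noise biases SGD on a piecewise quadratic \cite{Glasgow}.

\begin{table}[t]
\centering
\caption{Treatment of the drift in related proofs.}
\label{tab:diff}
\begin{tabular}{l|l}
\toprule
\cite{Xu,WJ} & Expanded into past gradients, summed over time, then absorbed\\
\cite{SCAFFOLD,Koloskova} & Bounded by a separate recursion, which is then unrolled\\
This paper & Canceled within each step by the potential\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:pre}
There are $m\ge2$ agents minimizing a function $F:\mathbb{R}^d\to\mathbb{R}$. At iteration $k$, agent $i$ holds parameters $\theta_k^{(i)}$ and a stochastic gradient $g_k^{(i)}$. As in \cite{Xu}, reinforcement learning enters the analysis only through the assumptions on $F$ and $g_k^{(i)}$. Let $\one$ be the all-ones vector in $\mathbb{R}^m$, let $\mJ=\one\one^\top/m$, and put
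\[
\Theta_k=[\theta_k^{(1)},\dots,\theta_k^{(m)}],\qquad \bt_k=\Theta_k\one/m .
\]

The agents form a connected undirected graph whose Laplace matrix $\mathbf{La}$ has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_m$. One round of consensus multiplies the matrix of gradients by
\[
\mP=\mI-\epsilon\,\mathbf{La},\qquad 0<\epsilon<1/\Delta,
\]
where $\Delta$ is the maximum degree plus one. The matrix $\mP$ is symmetric and nonnegative with unit row sums. Hence, for every integer $E\ge0$,
\[
\mM:=\mP^E(\mI-\mJ)=\mP^E-\mJ
\]
has operator norm at most $1$. In particular its rows satisfy $\|\mM_i\|\le1$.

\section{System Model and Problem Formulation}
\label{sec:model}
\subsection{Local Updates}
All agents start at a fixed point $\bt_0$. Write $j=k\bmod\tau$ for the position within a period. Given fixed weights $w_{ij}\in[0,1]$ and a learning rate $\eta>0$, the update is
\begin{equation}
\label{eq:update}
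G_k=[w_{1j}g_k^{(1)},\dots,w_{mj}g_k^{(m)}],\qquad
\Theta_{k+1}=
\begin{cases}
\Theta_k-\eta G_k\mP^E, & j<\tau-1,\\
(\Theta_k-\eta G_k\mP^E)\mJ, & j=\tau-1.
\end{cases}
\end{equation}
The update rules analyzed in \cite{Xu} correspond to
\begin{equation}
\label{eq:weights}
w_{ij}=\mathrm{I}(j<\tau_i)\,D(j).
\end{equation}
Here agent $i$ computes $\tau_i\in\{1,\dots,\tau\}$ gradients per period, $\max_i\tau_i=\tau$, and $1=D(0)\ge\dots\ge D(\tau-1)\ge0$. Variation-aware periodic averaging (VPA) has $E=0$ and $D\equiv1$. The decay-based method has $E=0$. The consensus-based method has $E\ge1$ and $D\equiv1$.

\subsection{The Target Bound}
Throughout, $K$ is a positive multiple of $\tau$. With the constants of Assumption 1 below, the learning-rate condition of \cite{Xu} is
\begin{equation}
\label{eq:lr}
\eta L\Big(1+\frac{\beta}{m}\Big)+2\eta^2L^2\tau\beta+\eta^2L^2\tau(\tau+1)\le1 .
\end{equation}
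All the bounds contain the error of fully synchronous SGD,
\[
\psi:=\frac{2[F(\bt_0)-\Finf]}{\eta K}+\frac{\eta L\sigma^2}{m}.
\]
For the consensus-based method and large $K$, \cite[Theorem 2]{Xu} asserts that
\begin{equation}
\label{eq:target}
\frac1K\sum_{k=0}^{K-1}\Ex\|\nabla F(\bt_k)\|^2\le\psi+\eta^2L^2\sigma^2(\tau+1)(1-\epsilon\mu_2)^{2E}.
\end{equation}
The proof given there uses the following two hypotheses.
\begin{itemize}
\item[(H1)] Assumption 1 applies to every vector entering the consensus step. In our notation, $w_{ij}\equiv1$.
\item[(H2)] $\epsilon(\mu_2+\mu_m)\le2$.
\end{itemize}
Hypothesis (H1) is the unbiasedness assumption of \cite{Xu} as it is applied in Lemmas 1--4 of that paper. It is not satisfied by the zero vector that an idle agent contributes. Hypothesis (H2) is equivalent to the identity $\|\mM\|_{\mathrm{op}}^2=(1-\epsilon\mu_2)^{2E}$ used in \cite[Appendix F]{Xu}. It does not follow from $\epsilon<1/\Delta$, because $\mP$ may have large negative eigenvalues. Our general bound assumes neither hypothesis.

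\section{Weighted Periodic Averaging Method}
\label{sec:general}
\subsection{General Assumptions}
Let $\Ex_k$ denote expectation conditional on the history before the gradients of iteration $k$ are drawn.

\medskip\noindent
\textbf{Assumption 1 (\underline{A1})}
\begin{enumerate}
\item $\nabla F$ is $L$-Lipschitz;
\item $F\ge\Finf$;
\item $\Ex_k\,g_k^{(i)}=\nabla F(\theta_k^{(i)})$;
\item $\Ex_k\|g_k^{(i)}-\nabla F(\theta_k^{(i)})\|^2\le\beta\|\nabla F(\theta_k^{(i)})\|^2+\sigma^2$;
\item given the history, $g_k^{(1)},\dots,g_k^{(m)}$ are independent.
\end{enumerate}
Conditions 1--4 are those listed in \cite{Xu}, and Condition 5 is stated there in the proof of Lemma 1. The text of \cite{Xu} also supposes that $\Finf$ is reached at iteration $K$. Its proofs need only Condition 2, and we do not make that supposition.

\subsection{Convergence Bound}
Define the mean weight and the share of noise that survives mixing by
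\[
\bar w_j=\frac1m\sum_{i=1}^m w_{ij},\qquad \kappa_j=\frac1m\sum_{i=1}^m w_{ij}^2\|\mM_i\|^2 ,
\]
and let
\[
\mathcal{E}_K=\frac1K\sum_{k=0}^{K-1}\bar w_{k\bmod\tau}\,\Ex\|\nabla F(\bt_k)\|^2 .
\]
Under (H1), $\mathcal{E}_K$ is exactly the left side of \eqref{eq:target}.

\medskip\noindent
\textbf{Theorem 1 (\underline{T1})} \textit{Under \underline{A1} and \eqref{eq:lr}, the iterates \eqref{eq:update} satisfy}
\begin{equation}
\label{eq:T1}
\mathcal{E}_K\le\psi+\frac{2\eta^2L^2\sigma^2}{\tau}\sum_{j=0}^{\tau-1}(\tau-1-j)\,\kappa_j .
\end{equation}
The proof is in Appendix \ref{app:main}.

\medskip\noindent
\emph{Remarks:} Noise that enters at position $j$ separates the agents for the $\tau-1-j$ iterations left before they are averaged, which explains the last term. The horizon $K$ need not be large.

\section{Convergence Bounds of the Communication-Efficient Methods}
\label{sec:methods}
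\subsection{Decay-based Method}
Let $\nu$ and $\omega^2$ be the mean and variance of the list $\tau_1,\dots,\tau_m$.

\medskip\noindent
\textbf{Corollary 1 (\underline{C1})} \textit{In \underline{T1}, take $E=0$ and the weights \eqref{eq:weights}. Then}
\[
\mathcal{E}_K\le\psi+\frac{\eta^2L^2\sigma^2}{\tau}B_D,\qquad
B_D:=\frac2m\sum_{i=1}^m\sum_{j=0}^{\tau_i-1}(\tau-j)D(j)^2 .
\]
\textit{Moreover $B_D\le(2\tau+1)\nu-\nu^2-\omega^2$, with equality for $D\equiv1$. If the $\tau_i$ are equidistributed on $\{1,\dots,\tau\}$ and $D(j)=\lambda^{j/2}$ with $0<\lambda<1$, then}
\[
B_D=2\left[\frac{\tau}{1-\lambda}-\frac{2\lambda}{(1-\lambda)^2}+\frac{\lambda(1+\lambda)(1-\lambda^\tau)}{\tau(1-\lambda)^3}\right].
\]
The proof is in Appendix \ref{app:cor}.

\medskip\noindent
\emph{Remarks:} These are the right sides of (17) and (22) in \cite{Xu}, and the inequality for $B_D$ is the comparison made in \cite[Theorem 1]{Xu}. Our left side carries the weights $\bar w_j$, and Proposition 1 shows that they cannot be removed. Since decay lowers both sides, the comparison alone does not show that decay speeds up convergence.

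\subsection{Consensus-based Method}
\noindent
\textbf{Theorem 2 (\underline{T2})} \textit{Under \underline{A1} and \eqref{eq:lr}, for all weights $w_{ij}\in[0,1]$ and all $0<\epsilon<1/\Delta$,}
\begin{equation}
\label{eq:T2}
\mathcal{E}_K\le\psi+\eta^2L^2\sigma^2(\tau-1)\,\frac1m\sum_{l=2}^m(1-\epsilon\mu_l)^{2E}.
\end{equation}
\textit{In particular, under \textup{(H1)} and \textup{(H2)}, the bound \eqref{eq:target} holds for every positive multiple $K$ of $\tau$.}

The proof is in Appendix \ref{app:cons}.

\medskip\noindent
\emph{Remarks:} Since $\mu_m\le\min\{m,2\Delta\}$, (H2) holds whenever $\epsilon\le1/m$ or $\epsilon\le1/(2\Delta)$. This includes the experiments of \cite{Xu}, where $m\le7$ and $\epsilon=0.1$. Under (H1) alone, \eqref{eq:T2} gives \eqref{eq:target} with $\max\{|1-\epsilon\mu_2|,|1-\epsilon\mu_m|\}$ in place of $1-\epsilon\mu_2$. Under (H2) alone, it gives \eqref{eq:target} with each iterate weighted by the fraction of active agents.

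\section{Counterexamples}
\label{sec:counter}
The results of this section only delimit the statement \eqref{eq:target}. The proofs of \underline{T1} and \underline{T2} do not use them. We first drop (H1).

\medskip\noindent
\textbf{Proposition 1 (\underline{P1})} \textit{Let $F(\theta)=\theta^2/2$ on $\mathbb{R}$, with $\bt_0=1$ and exact gradients, so that $L=1$ and $\beta=\sigma=\Finf=0$. Take any network, any $E\ge0$, and the weights \eqref{eq:weights}, and put $s=\sum_{j=0}^{\tau-1}\bar w_j$. If \eqref{eq:lr} holds and $\tau(1-\eta s)^2>2s$, then $\frac1K\sum_{k<K}\|\nabla F(\bt_k)\|^2>\psi$ for all large $K$.}

The proof is in Appendix \ref{app:p1}.

\medskip\noindent
\emph{Remarks:} Since $\sigma=0$, the right side of \eqref{eq:target} equals $\psi$. The choice $m=\tau=6$, $(\tau_i)=(6,1,1,1,1,1)$, $D\equiv1$, $\eta=0.1$ has $s=11/6$ and meets the conditions. It violates \eqref{eq:target} for every admissible $\epsilon$, and also the VPA bound \cite[(17)]{Xu}. The choice $m=\tau=3$, $(\tau_i)=(3,2,1)$, $D(j)=2^{-j}$, $\eta=0.01$ has $s=17/12$ and violates \cite[(22)]{Xu}.

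\medskip
Next we keep (H1) and drop (H2).

\medskip\noindent
\textbf{Proposition 2 (\underline{P2})} \textit{There is an instance with $\tau=2$, $E=1$, and $0<\epsilon<1/\Delta$ that satisfies \underline{A1}, \eqref{eq:lr}, and \textup{(H1)}, and for which \eqref{eq:target} fails for every even $K\ge4$.}

The proof is in Appendix \ref{app:p2}.

\section{Conclusions}
\label{sec:conclusion}
One potential and one step of the algorithm suffice to bound the error of periodic averaging with gradient consensus, idle agents, and decaying weights. The argument recovers the main bound of \cite{Xu} under the hypotheses of its original proof. Outside those hypotheses the original bound can fail, and \eqref{eq:T2} replaces it. Like \cite{Xu}, we assume a common objective and conditionally unbiased gradients. Bias from Markovian sampling is not treated.

\appendices
\section{Proof Preliminaries}
\label{app:pre}
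For a $d\times m$ matrix $A$, let $|A|^2=\|A\|_{\mathrm F}^2/m$ be the mean squared length of its columns. For $0\le j\le\tau$, put
\begin{equation}
\label{eq:c}
q_j=\tau+2j,\qquad c_j=\frac{q_j+q_{j+1}+\dots+q_{\tau-1}}{q_j},
\end{equation}
so that $c_\tau=0$. For $j<\tau$, the $\tau-j$ terms of the numerator have mean $2\tau+j-1\le2q_j$. Hence $c_j\le2(\tau-j)$, and
\[
q_{j+1}c_{j+1}=q_j(c_j-1)\le q_0c_0\le2\tau^2 .
\]
Multiplying the Cauchy--Schwarz inequality $\frac{|A-B|^2}{q_j+2}\le\frac{|A|^2}{q_j}+\frac{|B|^2}{2}$ by $q_{j+1}c_{j+1}$ gives
\begin{equation}
\label{eq:cs}
c_{j+1}|A-B|^2\le(c_j-1)|A|^2+\tau^2|B|^2\qquad(0\le j<\tau).
\end{equation}

\section{Proof of Theorem 1}
\label{app:main}
Let $U_k=\Theta_k(\mI-\mJ)$, whose columns are $\theta_k^{(i)}-\bt_k$. The potential is
\[
\Phi_k=\frac2\eta\big[F(\bt_k)-\Finf\big]+L^2c_{k\bmod\tau}\,|U_k|^2 .
\]
All expectations below are finite, since \underline{A1} gives the iterates finite second moments by induction.

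\begin{proof}
Fix $k$ and $j=k\bmod\tau$, and write
\[
w_i=w_{ij},\quad h_i=\nabla F(\theta_k^{(i)}),\quad H=\Ex_kG_k,\quad \bar g=G_k\one/m,\quad S=\frac1m\sum_iw_i\|h_i\|^2 .
\]
The columns of $H$ are $w_ih_i$, so both $\|H\one/m\|^2$ and $|H\mM|^2$ are at most $|H|^2\le S$. The columns of $G_k-H$ are conditionally independent and centered, with variances $v_i\le\beta w_i\|h_i\|^2+w_i^2\sigma^2$. Therefore
\begin{equation}
\label{eq:var}
\Ex_k\|\bar g\|^2\le S+\frac{\beta S+\sigma^2}{m},\qquad
\Ex_k|(G_k-H)\mM|^2=\frac1m\sum_iv_i\|\mM_i\|^2\le\beta S+\sigma^2\kappa_j .
\end{equation}

\emph{The objective.} Mixing and averaging preserve the mean, so $\bt_{k+1}=\bt_k-\eta\bar g$. Since $\|h_i-\nabla F(\bt_k)\|\le L\|\theta_k^{(i)}-\bt_k\|$, we have
\[
2\langle\nabla F(\bt_k),h_i\rangle\ge\|\nabla F(\bt_k)\|^2+\|h_i\|^2-L^2\|\theta_k^{(i)}-\bt_k\|^2 .
\]
Smoothness, $0\le w_i\le1$, and \eqref{eq:var} now give
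\begin{align}
\frac2\eta\big[\Ex_kF(\bt_{k+1})-F(\bt_k)\big]
&\le-\frac2m\sum_iw_i\langle\nabla F(\bt_k),h_i\rangle+\eta L\,\Ex_k\|\bar g\|^2\notag\\
&\le-\bar w_j\|\nabla F(\bt_k)\|^2-S+L^2|U_k|^2+\eta L\Big(S+\frac{\beta S+\sigma^2}{m}\Big).
\label{eq:descent}
\end{align}

\emph{The disagreement.} We have $c_{(k+1)\bmod\tau}|U_{k+1}|^2=c_{j+1}|U_k-\eta G_k\mM|^2$. For $j<\tau-1$ this follows from \eqref{eq:update}, and for $j=\tau-1$ both sides vanish. By \eqref{eq:cs} and \eqref{eq:var},
\begin{align}
c_{j+1}\Ex_k|U_k-\eta G_k\mM|^2
&=c_{j+1}|U_k-\eta H\mM|^2+c_{j+1}\eta^2\,\Ex_k|(G_k-H)\mM|^2\notag\\
&\le(c_j-1)|U_k|^2+\eta^2\tau^2S+2(\tau-1-j)\eta^2(\beta S+\sigma^2\kappa_j).
\label{eq:drift}
\end{align}

Add $L^2$ times \eqref{eq:drift} to \eqref{eq:descent}. The terms in $|U_k|^2$ total $L^2c_j|U_k|^2$, which is the second term of $\Phi_k$. The coefficient of $S$ is at most
\[
-1+\eta L(1+\beta/m)+\eta^2L^2\tau^2+2\eta^2L^2\tau\beta,
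\]
which is nonpositive by \eqref{eq:lr}. Thus
\[
\Ex_k\Phi_{k+1}\le\Phi_k-\bar w_j\|\nabla F(\bt_k)\|^2+\frac{\eta L\sigma^2}{m}+2\eta^2L^2\sigma^2(\tau-1-j)\kappa_j .
\]
Take expectations and average over $0\le k<K$. Since $\Phi_0=2[F(\bt_0)-\Finf]/\eta$ and $\Phi_K\ge0$, we obtain \eqref{eq:T1}.
\end{proof}

\section{Proof of Corollary 1}
\label{app:cor}
\begin{proof}
Insert $\|\mM_i\|\le1$ and $\tau-1-j\le\tau-j$ into \eqref{eq:T1} to get the first claim. The second follows from $D\le1$ and $2\sum_{j<\tau_i}(\tau-j)=(2\tau+1)\tau_i-\tau_i^2$. In the equidistributed case, a fraction $(\tau-j)/\tau$ of the agents has $\tau_i>j$, so
\begin{align*}
\frac\tau2B_D=\sum_{j=0}^{\tau-1}(\tau-j)^2\lambda^j
&=\sum_{j\ge0}(\tau-j)^2\lambda^j-\lambda^\tau\sum_{j\ge0}j^2\lambda^j\\
&=\frac{\tau^2}{1-\lambda}-\frac{2\tau\lambda}{(1-\lambda)^2}+\frac{(1-\lambda^\tau)\lambda(1+\lambda)}{(1-\lambda)^3}.\qedhere
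\end{align*}
\end{proof}

\section{Proof of Theorem 2}
\label{app:cons}
\begin{proof}
The symmetric matrix $\mM$ has eigenvalues $0$ and $(1-\epsilon\mu_l)^E$ for $2\le l\le m$. Hence $\kappa_j\le\frac1m\|\mM\|_{\mathrm F}^2=\frac1m\sum_{l\ge2}(1-\epsilon\mu_l)^{2E}$. As $\frac2\tau\sum_{j<\tau}(\tau-1-j)=\tau-1$, \eqref{eq:T1} gives \eqref{eq:T2}. Finally, (H1) gives $\bar w_j=1$, and (H2) gives $|1-\epsilon\mu_l|\le1-\epsilon\mu_2$ for all $l\ge2$. So \eqref{eq:target} follows.
\end{proof}

\section{Proof of Proposition 1}
\label{app:p1}
\begin{proof}
By \eqref{eq:lr}, $\eta s\le\eta\tau<1$. Suppose a period starts at the common value $x>0$. While all local values lie in $[0,x]$, a step subtracts between $0$ and $\eta x$ from each, because $\mP^E$ is doubly stochastic. By induction they stay in $[0,x]$ for the whole period. Step $j$ therefore lowers the mean by at most $\eta\bar w_jx$, and the mean is at least $(1-\eta s)x$ up to and including the end of the period. Consequently
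\[
\sum_{k\ge0}\bt_k^{\,2}\ge\tau\sum_{z\ge1}(1-\eta s)^{2z}\ge\frac{\tau(1-\eta s)^2}{2\eta s}>\frac1\eta .
\]
Since $K\psi=1/\eta$ for every $K$, the claim follows.
\end{proof}

\section{Proof of Proposition 2}
\label{app:p2}
We use one classical fact \cite{BVM}. For every prime power $p$, the affine polar graph $VO_4^-(p)$ is connected, has $m=p^4$ vertices, and is regular of degree $r=(p-1)(p^2+1)$. The distinct eigenvalues of its adjacency matrix $\mathbf{A}$ are $r$, $p-1$, and $-(p^2-p+1)$.

\begin{proof}
Take this graph and $\epsilon=1/(r+2)<1/\Delta$. Then $\mP=(2\mI+\mathbf{A})/(r+2)$, and as $p\to\infty$,
\[
1-\epsilon\mu_2=\frac{p+1}{r+2}\sim p^{-2},\qquad
\kappa:=\|\mM_i\|^2=\frac{r+4}{(r+2)^2}-\frac1m\sim p^{-3}.
\]
On $\mathbb{R}$, let $F(0)=0$ and $F'(\theta)=(3\theta+|\theta|)/4$. Add independent standard Gaussian noise to the gradients, and take $w_{ij}\equiv1$, $\bt_0=0$, and $\eta=1/4$. Then \underline{A1} and \eqref{eq:lr} hold with $L=\sigma=1$ and $\beta=\Finf=0$. The right side of \eqref{eq:target} is $\frac1{4m}+\frac3{16}(1-\epsilon\mu_2)^2=O(p^{-4})$, independently of $K$.

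Let $k$ be odd. The agents agreed at iteration $k-1$, so the deviations $u_i=\theta_k^{(i)}-\bt_k$ are centered Gaussians of variance $\kappa/16$, and $\Ex|u_i|=\frac14\sqrt{2\kappa/\pi}$. Since $\sum_iu_i=0$ and $|\theta_k^{(i)}|\ge|u_i|-|\bt_k|$,
\[
\frac1m\sum_iF'(\theta_k^{(i)})\ge\frac1{4m}\sum_i|u_i|-|\bt_k| .
\]
The left side has expectation $4\,\Ex[\bt_k-\bt_{k+1}]$. Using $|\theta|\le2|F'(\theta)|$, we obtain
\[
\frac1{16}\sqrt{2\kappa/\pi}\le5\,\Ex|\bt_k|+4\,\Ex|\bt_{k+1}|\le10\,\Ex\big[|F'(\bt_k)|+|F'(\bt_{k+1})|\big].
\]
By Cauchy--Schwarz, $\Ex[F'(\bt_k)^2+F'(\bt_{k+1})^2]\ge\kappa/(160^2\pi)$. For even $K\ge4$, the range $0,\dots,K-1$ contains $K/2-1\ge K/4$ disjoint pairs $(k,k+1)$ with $k$ odd. The left side of \eqref{eq:target} is thus at least $\kappa/(320^2\pi)$. This is of order $p^{-3}$, and it exceeds the right side once $p$ is large.
\end{proof}

\end{document}
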